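\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Time delayed feedback and the pull-in limits of electrostatic actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the pull-in instability of the electrostatic actuator
\[
\ddot x+h(x)\dot x+x=1-\frac{e\V^2}{x^2},\qquad \V=V(t)+g_1\big(x(t)-x(t-d)\big)+g_2\big(\dot x(t)-\dot x(t-d)\big),
\]
with linear or squeeze film damping, can be overcome by choosing the input $V$, the constant gains $g_1,g_2$ and the delay $d$. First, we remove the restriction to one third of the gap. A smooth positive $T$-periodic function is a $C^1$ limit of exponentially stable $T$-periodic solutions if and only if the force needed to produce it is never repulsive. It suffices to use velocity feedback with short delay and high gain, and a positive pulsed input. Second, for every DC voltage below the pull-in value, an arbitrarily small sinusoidal input of sufficiently high frequency, with explicit gains and a delay of half a period, creates an exponentially stable oscillation next to the saddle equilibrium. The saddle itself cannot be stabilized by this controller with a DC input. Third, a stable oscillation can be sustained by a DC input slightly above the pull-in voltage if $h(2/3)<\sqrt3-1$. However, no choice of gains, delay and AC signal keeps the gap bounded away from zero if the mean input exceeds $\sqrt{27/8}$ times the pull-in voltage, or the pull-in voltage itself for linear damping $h\equiv c\ge3$.
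\end{abstract}

\section*{1. Introduction}

An electrostatic actuator, in the lumped form that goes back to Nathanson et al.\ \cite{Nathanson}, is a capacitor with one plate fixed and the other attached to a spring. In units in which the plates at rest are at distance $1$, the gap $x=x(t)$ obeys
\begin{equation}\label{main}
\ddot x+h(x)\dot x+x=1-q(x)\V^2,\qquad x\in\,]0,\infty[,
\end{equation}
where $\V$ is the voltage between the plates. We assume throughout that $h$ and $q$ are smooth and positive on $]0,\infty[$. The \emph{Nathanson model} is the case $q(x)=e/x^2$ with $e>0$. The usual damping laws are
\[
h(x)=c\quad\text{(linear damping)},\qquad h(x)=\gamma/x^3\quad\text{(squeeze film damping)}.
\]

Under a constant voltage $v_0>0$, the equilibria of the Nathanson model solve $x^2(1-x)=ev_0^2$. If $v_0$ is below the \emph{pull-in voltage} $v_0^*=\sqrt{4/(27e)}$, there are a saddle $x_1<2/3$ and a sink $x_2>2/3$. If $v_0>v_0^*$, there is no equilibrium. Pull-in therefore imposes two limits on the device. The \emph{travel limit} says that the plate can only be held in the first third of the gap. The \emph{voltage limit} says that the bias cannot exceed $v_0^*$. For periodic voltages, the corresponding threshold and the pair of stable and unstable periodic solutions are studied in \cite{GT,CHW}.

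\textbf{Delay in MEMS.} The controller of Pyragas \cite{Pyragas} compares the state with its value $d$ units of time earlier. With $x_d(t)=x(t-d)$, it replaces the input $V(t)$ by
\begin{equation}\label{control}
\V=V(t)+g_1(x-x_d)+g_2(\dot x-\dot x_d).
\end{equation}
Younis and his collaborators showed, by experiments, simulations and perturbation methods, that this controller can protect a resonator from dynamic pull-in \cite{AY,SMY}. Amster, Rivera and Arredondo \cite{ARA} began the rigorous study of \eqref{main}--\eqref{control}. They continued the two periodic solutions of the uncontrolled device to small gains or small delays. They also obtained periodic solutions near $x_1$ and $x_2$ for a small AC input, the one near $x_1$ being unstable.

These results leave open whether the controller can move either of the two limits, and there are reasons to expect that it cannot. The feedback vanishes at every equilibrium and has zero mean along every bounded motion. Moreover, the odd number limitation of Nakajima \cite{Nakajima} prevents it from stabilizing the saddle $x_1$.

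The purpose of this paper is to show that the travel limit can be removed completely, while the voltage limit cannot. In the first three results below, the input, the gains and the delay are designed for the purpose; the delay is short and the gains are large.

\begin{itemize}
\item[$\triangleright$] \emph{The whole gap} (Theorem \ref{pulses} and Corollary \ref{all}). With velocity feedback and a positive pulsed input, the actuator follows, for all time and with any prescribed accuracy, the oscillator in which $q(x)\V^2$ is replaced by a given bounded Lipschitz force $P(t)\ge0$. This holds for motions in a prescribed compact set and histories of bounded acceleration. Consequently, every smooth periodic motion that a nonnegative attracting force can produce is a limit of exponentially stable periodic solutions.

\item[$\triangleright$] \emph{Arbitrarily small signals} (Theorem \ref{small} and Corollary \ref{saddle}). Any position in $]0,1[$ can be held stably, up to an arbitrarily small error, by a DC input plus an arbitrarily small sinusoid of high frequency. The gains are explicit. In the Nathanson model no periodic input can do this beyond the travel limit without feedback (Proposition \ref{odd}).

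\item[$\triangleright$] \emph{Above the pull-in voltage} (Theorem \ref{dc}). In the Nathanson model with $h(2/3)<\sqrt3-1$, negative gains sustain a stable oscillation for constant inputs slightly larger than $v_0^*$.

\item[$\triangleright$] \emph{A ceiling for all controllers \eqref{control}} (Theorem \ref{ceiling}). In the Nathanson model, no solution stays bounded away from contact if the mean of the periodic input exceeds $\sqrt{27/8}\,v_0^*$. For linear damping $c\ge3$ the exact ceiling is $v_0^*$.
\end{itemize}

Large travel has been obtained before by other means: charge control \cite{SB}, a resonant circuit in series with the actuator \cite{KOS}, and state feedback with a position reference \cite{ZLP}. Our first result can be read as saying that \eqref{control} imitates charge control, and the second that the delay loop can play the part of the resonant circuit. The use of a short delay to approximate a derivative is classical \cite{Kokame}. The odd number limitation is known to fail for cycles of autonomous systems \cite{Fiedler}, and it can be avoided with time-dependent gains \cite{Leonov}; see \cite{DMS} for recent work on second order equations with periodic delays. Here the gains and the delay are constant. We do not stabilize the saddle itself, but create a stable oscillation as close to it as we wish.

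Section 2 explains why both feedback and forcing are used, and gives two linear estimates. Section 3 contains the main results and their proofs. Section 4 applies them to a concrete device and lists what remains open. The standard facts on delay equations that we need are stated in the Appendix.

\section*{2. Preliminary results}

From now on, \eqref{main} is understood with $\V$ given by \eqref{control}, and $H$ is a primitive of $h$. A periodic solution is called \emph{exponentially stable} if all its Floquet multipliers have modulus less than one, and \emph{unstable} if one of them has modulus greater than one.

\subsection*{Non-invasive controllers}
The next result shows that an open loop input cannot beat the travel limit, whatever its amplitude and frequency. Neither can a delayed feedback that vanishes on the motion. The last step of the proof is Nakajima's argument \cite{Nakajima}.

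\begin{prop}\label{odd}
Consider the Nathanson model with a continuous $T$-periodic input, and assume that $g_1=g_2=0$ or that $d$ is a multiple of $T$. Then every $T$-periodic solution with
\[
\sigma(t):=\frac2x-3-h'(x)\dot x-\frac{6\dot x^2}{x^2}>0\qquad\forall t\in\R
\]
is unstable. This applies to all $T$-periodic solutions in a $C^1$ neighborhood, independent of the input and the controller, of any constant in $]0,2/3[$. Taking $T=d$, it applies to $x_1$ for a constant input and arbitrary gains and delay.
\end{prop}

\begin{proof}
If $g_1=g_2=0$, the variational equation is
\[
\ddot y+h(x)\dot y+\Big(1+h'(x)\dot x-\frac{2eV^2}{x^3}\Big)y=0.
\]
Using \eqref{main}, the substitution $y=\eta/x^2$ turns it into
\[
\ddot\eta+\Big(h(x)-\frac{4\dot x}{x}\Big)\dot\eta=\sigma\eta .
\]
In the variables $(\eta,\dot\eta)$ the monodromy matrix has nonnegative entries, and its upper left entry is greater than $1$. So it has a real eigenvalue greater than $1$. Its determinant is $\exp(-\int_0^Th(x))\in\,]0,1[$, so the other eigenvalue lies in $]0,1[$.

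Now let $d=nT$. For $\mu\ge1$, let $\Phi(\mu)$ be the monodromy matrix of the ordinary equation obtained from the variational equation by replacing $(y_d,\dot y_d)$ with $\mu^{-n}(y,\dot y)$. It is continuous and bounded in $\mu$. By the first part, $\det(\mu I-\Phi(\mu))$ is negative at $\mu=1$, and it is positive for large $\mu$. Any of its zeros is a Floquet multiplier.
\end{proof}

\subsection*{Two linear estimates}
For a function $p$ we write
\[
\bar p(t)=\frac1d\int_{t-d}^tp,\qquad \osc(t)=\sup_{[t-d,t]}p-\inf_{[t-d,t]}p .
\]
The first estimate is a version of Doeblin's contraction argument.

\begin{lemma}\label{doeblin}
Let $p$ be bounded and measurable on $[t-d,t]$ and absolutely continuous on $[t,t+d]$, where it satisfies
\begin{equation}\label{fastp}
\dot p=f-\frac kd\,(p-p_d),\qquad 0\le k(\cdot)\le k_+ .
\end{equation}
Then $\osc(t+d)\le\theta\osc(t)+2\int_t^{t+d}|f|$, with $\theta=1-\exp(-k_+)<1$.
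\end{lemma}

\begin{proof}
Put $E(r,s)=\exp(-d^{-1}\int_r^sk)$. For $s\in[t,t+d]$,
\[
p(s)=E(t,s)p(t)+\int_t^s\frac{k(r)}dE(r,s)p(r-d)\,dr+\int_t^sE(r,s)f(r)\,dr .
\]
The first two terms form a weighted mean of values of $p$ on $[t-d,t]$, in which $p(t)$ has weight at least $1-\theta$. They therefore lie in an interval of length $\theta\osc(t)$ that does not depend on $s$.
\end{proof}

\begin{lemma}\label{lyap}
Given $0<h_-\le h_+$, there are a norm on $\R^2$ and constants $\nu,C_0>0$ with the following property. If $h_-\le\tilde h(t)\le h_+$ and $Y=(y,\zeta)$ solves
\[
\dot y=\zeta-\tilde hy+f_1,\qquad\dot\zeta=-y+f_2,
\]
then $\frac d{dt}\|Y\|\le-\nu\|Y\|+C_0(|f_1|+|f_2|)$ almost everywhere.
\end{lemma}

\begin{proof}
Take $\|Y\|^2=y^2+\zeta^2-2sy\zeta$. When $f_1=f_2=0$ its derivative is $-2(\tilde h-s)y^2+2s\tilde hy\zeta-2s\zeta^2$. This form is uniformly negative definite if $s>0$ is small.
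\end{proof}

\section*{3. Main results}

\subsection*{Stable periodic solutions in the whole gap}
We compare \eqref{main} with the oscillator driven by a prescribed force,
\begin{equation}\label{ref}
\ddot z+h(z)\dot z+z=1-P(t),
\end{equation}
which has no pull-in instability. Fix $R\ge1$. A \emph{command} is a function $P:[0,\infty[\,\to[0,R]$ with Lipschitz constant at most $R$. A \emph{reference} for $P$ is a solution of \eqref{ref} such that $1/R\le z\le R$ and $|\dot z|\le R$ on $[0,\infty[$. A solution $x$ of \eqref{main} \emph{starts on} $z$ if its history is of class $C^2$, with $|\ddot x|\le R$ on $[-d,0]$, and $(x(0),\dot x(0))=(z(0),\dot z(0))$.

\begin{theorem}[Removal of the travel limit]\label{pulses}
Let $R\ge1$, $T>0$ and $\varepsilon>0$. There exist $m,M,d_0>0$ and a smooth $T$-periodic function $b\ge0$ with the following property. For any $d\in\,]0,d_0[$ and any command $P$, take
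\[
g_1=0,\qquad g_2=\frac md,\qquad V(t)=m\big(M+b(t)P(t)\big)>0 .
\]
\begin{enumerate}
\item Every solution $x$ that starts on a reference $z$ is defined for all $t\ge0$ and satisfies $|x-z|+|\dot x-\dot z|<\varepsilon$.
\item If two solutions start on references for $P$, possibly different ones, their difference and its derivative tend to zero exponentially.
\item If $P$ is $T$-periodic and has a reference, all these solutions converge to one exponentially stable $T$-periodic solution.
\end{enumerate}
\end{theorem}

The function $b$ is a train of short pulses. Between pulses the voltage is almost zero. During a pulse, the feedback adjusts the voltage so that the impulse received by the plate is almost independent of the gap.

\begin{proof}
We may assume $\varepsilon<1/(2R)$. Put
\[
F(x,v)=1-x-h(x)v,\qquad\mathcal B=[1/(2R),2R]\times[-2R,2R],\qquad M=2+R+\max_{\mathcal B}|F| .
\]
Lemma \ref{lyap} will be used with the extreme values of $h$ on $[1/(2R),2R]$. We choose first $m$ small, then $b$, and finally $d_0$ small. Constants called $C_0$ depend only on $R$, $h$ and $q$. Constants called $C$ may also depend on $m$ and $b$, but not on $d$, $P$ or the solution.

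\textbf{Step 1. The pulses.} Given $m\in\,]0,1[$, choose a smooth $b\ge0$ with mean $1$ and period $T/n\le m$, for some integer $n$. We require that $b$ vanish on some interval $[0,t_0]$ with $t_0>0$, and be positive on a fraction at most $m^4$ of each period. Define
\[
B(t)=\int_0^t(b-1),\qquad \eta=m+\frac{\sqrt{1+b}}m\,\mathbf 1_{\{b>0\}} .
\]
By the Cauchy--Schwarz inequality the mean of $\eta$ is at most $3m$. Hence
\begin{equation}\label{eta}
|B|\le m,\qquad\int_s^t\eta\le3m(t-s+1)\quad\text{for }s\le t .
\end{equation}

\textbf{Step 2. The electrostatic force.} Let $x$ start on $z$. Write $p=\ddot x$ and $u=q(x)\V^2$, so that
\[
\V=V+m\bar p,\qquad p=F(x,\dot x)-u\qquad(t\ge0).
\]
Note that $\V(0)\ge m(M-R)>0$. Let $[0,t^*[$ be the maximal interval on which $x$ exists, $\V>0$ and $|x-z|+|\dot x-\dot z|<\varepsilon$. All estimates in Steps 2 and 3 refer to $t<t^*$, where $(x,\dot x)\in\mathcal B$.

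Since $p\le M-2$, we have $0<\V\le m(2M+Rb)$. Thus $\V$ and $|p|$ are bounded by $C$, and
\begin{equation}\label{off}
\V\le2Mm,\qquad u\le C_0m^2\qquad\text{where }b=0 .
\end{equation}
For small $m$ this gives $|p|\le M-2$ up to time $t_0$, and hence $\V\ge m$ on $[0,t_0]$.

Differentiating $p=F-q\V^2$, we obtain \eqref{fastp} with
\[
k=2mq(x)\V\in[0,C],\qquad f=F_x\dot x+F_vp-q'(x)\dot x\V^2-2q(x)\V\dot V,\qquad|f|\le C .
\]
Iteration of Lemma \ref{doeblin} yields $\osc(t)\le C(\theta^{t/d}+d)$. If $d_0$ is small, it follows that $\osc(t)\le Cd\le1$ for $t\ge t_0$. In particular
\begin{equation}\label{lip}
|\dot\V|\le|\dot V|+\frac md\osc(t)\le C\qquad\text{for a.e. }t\ge t_0 .
\end{equation}
Moreover, for $t\ge t_0$,
\[
\frac\V m+u-bP=M+F+(\bar p-p)\in[1,2M].
\]
The lower bound gives $\V\ge m/2$ when $m$ is small, and the upper bound gives $u\le Rb+2M$. Where $b>0$ we also get $|u-bP|\le2M+\V/m$. Together with \eqref{off}, this proves that for all $t\in[0,t^*[$
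\begin{equation}\label{force}
\frac m2\le\V\le C_0\sqrt{1+b},\qquad|u-bP|\le C_0\eta .
\end{equation}

\textbf{Step 3. Tracking.} Put $y=x-z$ and $\tilde h=\int_0^1h(z+sy)\,ds$, so that $H(x)-H(z)=\tilde hy$. With $\zeta=\dot y+\tilde hy+BP$, equations \eqref{main} and \eqref{ref} give
\[
\dot y=\zeta-\tilde hy-BP,\qquad\dot\zeta=-y+(bP-u)+B\dot P,\qquad y(0)=\zeta(0)=0 .
\]
By Lemma \ref{lyap}, \eqref{eta} and \eqref{force},
\[
\|(y,\zeta)(t)\|\le C_0\int_0^te^{-\nu(t-s)}\eta(s)\,ds\le C_0m .
\]
Therefore $|y|+|\dot y|\le C_0m\le\varepsilon/2$ for small $m$. Since also $\V\ge m/2$, we must have $t^*=\infty$. This proves (1).

\textbf{Step 4. Contraction.} Let $x^1,x^2$ be two solutions, with voltages $\V_1,\V_2$, which for $t\ge t_0$ stay in $\mathcal B$ and satisfy \eqref{off}, \eqref{lip} and \eqref{force}. Now write $y=x^1-x^2$ and $p=\ddot y$. Then
\begin{equation}\label{lin}
\ddot y+\frac d{dt}(\tilde hy)+y=-\frac kd(\dot y-\dot y_d)-ay,
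\end{equation}
where $\tilde h$ is the mean of $h$ between $x^1$ and $x^2$, and
\[
k=mq(x^1)(\V_1+\V_2),\qquad a=\V_2^2\int_0^1q'\big(x^2+s(x^1-x^2)\big)\,ds .
\]
The functions $k$, $a$, $\tilde h$ and $\dot{\tilde h}$ are bounded by $C$ and have Lipschitz constant at most $C$. Also $k>0$ and $|\dot{\tilde h}|\le C_0$. The key estimate is
\begin{equation}\label{key}
\frac{k+|a|}{1+k}\le C_0\eta .
\end{equation}
Where $b=0$ it follows from \eqref{off}. Where $b>0$ we have $k/(1+k)\le1\le\eta$ and $|a|/k\le C_0\V_2/m\le C_0\eta$.

Let $Y=(y,\dot y+\tilde hy)$ and $\ell=(1+\dot{\tilde h})y+\tilde h\dot y$. Equation \eqref{lin} reads $p+\ell=-k\bar p-ay$, that is,
\[
(1+k)(p+\ell)=k\ell-ay+k(p-\bar p).
\]
By \eqref{key}, $|p+\ell|\le C_0\eta\|Y\|+\osc$. Since $p+\ell$ is the left side of \eqref{lin}, Lemma \ref{lyap} gives
\begin{equation}\label{slow}
\frac d{dt}\|Y\|\le(-\nu+C_0\eta)\|Y\|+C_0\osc .
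\end{equation}
It also follows that $|p|+|\bar p|\le C(\|Y\|+\osc)$. Differentiating $p=-k\bar p-\ell-ay$, we obtain \eqref{fastp} with $|f|\le C(\|Y\|+\osc)$. By Lemma \ref{doeblin},
\begin{equation}\label{fast}
\osc(t)\le\theta\osc(t-d)+C\int_{t-d}^t(\|Y\|+\osc),\qquad t\ge t_0+d .
\end{equation}

Let $\mathcal Y$ and $\mathcal O$ be the suprema of $e^{\nu t/4}\|Y(t)\|$ and $e^{\nu t/4}\osc(t)$ over an interval $[t_0,\tau]$. For small $m$, \eqref{eta} bounds the integral of $C_0\eta$ over $[s,t]$ by $\nu(t-s)/2+1$. Gronwall's inequality applied to \eqref{slow}, and \eqref{fast}, then give
\[
\mathcal Y\le A+C_0\mathcal O,\qquad\mathcal O\le A+\theta e^{\nu d/4}\mathcal O+Cd(\mathcal Y+\mathcal O),
\]
where $A$ depends on $y$ but not on $\tau$. The number $\theta<1$ does not depend on $d$. So, if $d_0$ is small, $\mathcal Y$ is bounded independently of $\tau$. This proves (2). The argument used only that $y$ is a $C^2$ solution of \eqref{lin} and the stated properties of the coefficients.

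\textbf{Step 5. The periodic solution.} Let $P$ be $T$-periodic and let $x$ start on a reference. Step 4 applies to $x$ and $x(\cdot+T)$. Hence $x(\cdot+jT)$ converges in $C^1$, as $j\to\infty$, to a $T$-periodic solution $x^*$, which inherits the bounds of Step 2. By (2), $x^*$ does not depend on $x$. Its variational equation is \eqref{lin} with $x^1=x^2=x^*$ in the coefficients. By Step 4, every Floquet solution decays exponentially. This proves (3).
\end{proof}

We can now describe exactly which periodic motions can be approximated by stable ones.

\begin{cor}\label{all}
Let $\xi$ be a positive $T$-periodic function of class $C^3$. The following statements are equivalent.
\begin{enumerate}
\item[a)] $P_\xi:=1-\xi-h(\xi)\dot\xi-\ddot\xi\ge0$.
\item[b)] $\xi$ is a $C^1$ limit of $T$-periodic solutions of equations \eqref{main}, with arbitrary inputs, gains and delays.
\item[c)] $\xi$ is a $C^1$ limit of exponentially stable $T$-periodic solutions of equations \eqref{main}, with $V$ positive and $T$-periodic, $g_1=0$, $g_2>0$ and $0<d<T$.
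\end{enumerate}
For squeeze film damping, fix in addition a compact set $\mathcal K\subset\,]0,\infty[\,\times\R$ and a number $R_1$. Then the solutions in c) can be chosen to attract every $C^2$ history with $(x(0),\dot x(0))\in\mathcal K$ and $|\ddot x|\le R_1$.
\end{cor}

\begin{proof}
Clearly c) implies b). Every solution of \eqref{main} satisfies $1-x-h(x)\dot x-\ddot x\ge0$, and this inequality passes to $C^1$ limits in the sense of distributions. So b) implies a). If a) holds and $R$ is large, then $P_\xi$ is a command and $\xi$ is a reference for it. Theorem \ref{pulses} gives c).

For the last claim, let $z$ solve \eqref{ref} with $P=P_\xi$ and initial data in $\mathcal K$. The function
\[
(z-\xi)^2+\big(\dot z+H(z)-\dot\xi-H(\xi)\big)^2
\]
has derivative $-2(z-\xi)(H(z)-H(\xi))\le0$. Thus $z$ and $\dot z+H(z)$ are uniformly bounded. Since $H(z)=-\gamma/(2z^2)$, we have $\dot z>0$ whenever $z$ is small enough. Hence all these solutions are references for a single $R\ge R_1$.
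\end{proof}

\begin{remark}
For any damping, the plate can be brought from rest to within $\varepsilon$ of any position $\xi\in\,]0,1[$ and kept there. Indeed, $z(t)=\xi+(1-\xi)(1+t)e^{-t}$ solves \eqref{ref} with
\[
P=(1-\xi)\big(1-2te^{-t}+h(z)te^{-t}\big)>0 .
\]
The price of Theorem \ref{pulses} is that the pulses become higher and shorter as $\varepsilon$ decreases. The next result avoids large voltages, but it is local.
\end{remark}

\subsection*{Stabilization by an arbitrarily small AC voltage}
We now take the delay equal to half the period of the input. Then the controller ignores all nonconstant even harmonics, and this makes the limit problem explicitly solvable. For $\alpha>0$ define
\[
\rho=\sqrt{\frac{2\alpha}{1+\alpha}},\qquad U_0(s)=1+\rho\cos s,
\]
\[
(Lw)(s)=\frac{1+\alpha}2\int_{s-\pi}^sw+\frac\alpha2\big(w(s)-w(s-\pi)\big).
\]
We have $Le^{zs}=\hat L(z)e^{zs}$, where
\[
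\hat L(z)=\Big(\frac{1+\alpha}z+\alpha\Big)\frac{1-e^{-\pi z}}2 .
\]
In particular $L1=\pi(1+\alpha)/2$, $Le^{ins}=0$ for even $n\ne0$, and
\begin{equation}\label{Ltrig}
L\cos s=\alpha\cos s+(1+\alpha)\sin s,\qquad L\sin s=\alpha\sin s-(1+\alpha)\cos s .
\end{equation}

\begin{lemma}\label{fastlemma}
There exists $\alpha_0\in\,]0,1[$ such that, for $0<\alpha<\alpha_0$, all Floquet multipliers of
\begin{equation}\label{fasteq}
w'+U_0Lw=0
\end{equation}
have modulus less than one. Let $Sf$ denote the $2\pi$-periodic solution of $w'+U_0Lw=f$. Then $S1$ has mean $4/\pi$, and $S(U_0^2)$ has mean zero.
\end{lemma}

\begin{proof}
For $\alpha=0$ the equation is autonomous. Its characteristic roots are the nonzero solutions of $2\lambda^2+1=e^{-\pi\lambda}$. Let $\lambda=a+ib$ be one of them, with $a,b\ge0$. Then $|\lambda|\le1$ and $4ab=-e^{-\pi a}\sin\pi b$, so $b\in\{0,1\}$ and $ab=0$. The case $b=0$ would force $\lambda=0$. Hence $\pm i$ are the only roots with $\re\lambda\ge0$, and $1$ is the only multiplier outside the open unit disc.

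Suppose that, along a sequence $\alpha\to0$, there is a multiplier of modulus at least one. It tends to $1$ by upper semicontinuity of the spectrum. So there are solutions
\[
w=e^{\lambda s}\sum_{n}c_ne^{ins},\qquad\re\lambda\ge0,\quad\lambda\to0,\quad\max_n|c_n|=1 .
\]
With $L_n=\hat L(\lambda+in)$ and $D_n=\lambda+in+L_n$, the coefficients satisfy
\begin{equation}\label{rec}
D_nc_n=-\frac\rho2\,(L_{n-1}c_{n-1}+L_{n+1}c_{n+1}).
\end{equation}
The numbers $L_n$ are uniformly bounded, and $L_0\to\pi/2$, $L_{\pm1}\to\mp i$, $L_{\pm2}\to0$. Eventually $|D_n|\ge1$ for all $n\ne\pm1$, so $c_n=O(\rho)$ for these $n$. Along a subsequence, $L_{\pm1}c_{\pm1}\to b_\pm$ with $(b_+,b_-)\ne(0,0)$.

Equation \eqref{rec} for $n=0$ gives $L_0c_0=-\frac\rho2(b_++b_-)+o(\rho)$, while $L_{\pm2}c_{\pm2}=o(\rho)$. Therefore
\[
D_{\pm1}c_{\pm1}=\frac{\rho^2}4(b_++b_-)+o(\rho^2).
\]
On the other hand, Taylor expansion in $\lambda$ gives
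\[
D_{\pm1}=\alpha(1\mp i)+\Big(2\pm\frac{i\pi}2+o(1)\Big)\lambda .
\]
Since $\alpha/\rho^2\to1/2$, it follows that $\lambda=O(\rho^2)$. We may assume $\lambda/\rho^2\to\Lambda$, with $\re\Lambda\ge0$. As $c_{\pm1}\to\pm ib_\pm$, the limit equations are
\[
\big[1-2\pi\Lambda\pm i(2+8\Lambda)\big]b_\pm=b_\mp .
\]
Thus $(1-2\pi\Lambda)^2+(2+8\Lambda)^2=1$, that is,
\[
(\pi^2+16)\Lambda^2+(8-\pi)\Lambda+1=0 .
\]
Both roots have negative real part. This contradiction proves the first claim.

Next let $f$ be even, with mean $f_0$ and coefficient $f_1$ of $\cos s$. Write $Sf=\phi_0+A\cos s+B\sin s+\cdots$ and put $n_0=\pi(1+\alpha)\phi_0/2$. The function $LSf$ has no second harmonic. By \eqref{Ltrig}, comparing the coefficients of $1$, $\cos s$ and $\sin s$ gives
\[
n_0+\frac\rho2\big(\alpha A-(1+\alpha)B\big)=f_0,\qquad\alpha(A-B)+\rho n_0=f_1,\qquad\alpha(A+B)=0 .
\]
Eliminating $A$ and $B$, we find
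\[
\frac\pi4\phi_0=f_0-\frac{1+2\alpha}{2(1+\alpha)\rho}f_1 .
\]
For $f=1$ the right side equals $1$. For $f=U_0^2$ we have $f_0=(1+2\alpha)/(1+\alpha)$ and $f_1=2\rho$, so it vanishes.
\end{proof}

The last identity of the lemma is the stabilizing mechanism. It cancels the negative electrostatic stiffness and leaves only the stiffness of the spring.

\begin{theorem}[Holding any position with a small sinusoid]\label{small}
Let $\xi\in\,]0,1[$ and $0<\alpha<\alpha_0$. Define $v_0>0$ by $q(\xi)v_0^2(1+\rho^2/2)=1-\xi$, and take
\[
V(t)=v_0\big[1+\alpha\rho(\sin\Omega t-\cos\Omega t)\big],
\]
\[
d=\frac\pi\Omega,\qquad g_1=\frac{(1+\alpha)\Omega^2}{4q(\xi)v_0},\qquad g_2=\frac{\alpha\Omega}{4q(\xi)v_0}.
\]
For all sufficiently large $\Omega$, equation \eqref{main} has an exponentially stable $2\pi/\Omega$-periodic solution with
\[
|x-\xi|+|\dot x|+\big|\V-v_0(1+\rho\cos\Omega t)\big|=O(1/\Omega).
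\]
Its dominant Floquet multiplier is $1-8\Omega^{-2}+o(\Omega^{-2})$.
\end{theorem}

\begin{proof}
Put $\varepsilon=1/\Omega$, $s=\Omega t$, $\kappa=2q(\xi)v_0^2$ and $\dot x=\varepsilon\kappa w$. Then $\V=v_0U$, where
\[
U=1+\alpha\rho(\sin s-\cos s)+Lw,
\]
and \eqref{main} becomes
\begin{equation}\label{scaled}
x'=\varepsilon^2\kappa w,\qquad w'=\frac{1-x}\kappa-\varepsilon h(x)w-\frac{q(x)}{2q(\xi)}U^2 .
\end{equation}
For $\varepsilon=0$ this system has the solution
\[
x=\xi,\qquad w_0=-\rho\sin s-\frac{\rho^2}8\sin2s .
\]
Indeed, \eqref{Ltrig} shows that $U=U_0$ when $w=w_0$, and $w_0'=\frac12(1+\rho^2/2-U_0^2)$.

We look for solutions with $x=x_0+\varepsilon^2\kappa\int_0^sw$, where $x_0\in\R$ and $w$ is a $2\pi$-periodic $C^1$ function of mean zero. The second equation in \eqref{scaled} is then a smooth equation for $(x_0,w,\varepsilon)$, with values in the continuous $2\pi$-periodic functions. Its derivative with respect to $(x_0,w)$ at $(\xi,w_0,0)$ is
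\[
(y,\zeta)\mapsto\zeta'+U_0L\zeta+a_0y,\qquad a_0=\frac1\kappa+\frac{q'(\xi)}{2q(\xi)}U_0^2 .
\]
By Lemma \ref{fastlemma}, the function $\phi=Sa_0$ has mean $4/(\pi\kappa)$. The derivative takes the value $f$ exactly when $\zeta=Sf-y\phi$, and there is a unique $y$ for which this $\zeta$ has mean zero. So the derivative is an isomorphism. The Implicit Function Theorem gives a periodic solution within $O(\varepsilon)$ of $(\xi,w_0)$, and the stated estimates follow.

Every Floquet solution of the variational equation of \eqref{main} solves the variational system of \eqref{scaled},
\[
y'=\varepsilon^2\kappa\zeta,\qquad\zeta'=-\big(U_0+O(\varepsilon)\big)L\zeta-\big(a_0+O(\varepsilon)\big)y+O(\varepsilon)\zeta,
\]
and conversely. The monodromy operator of this system on $\R\times C[-\pi,0]$ is norm continuous in $\varepsilon$. At $\varepsilon=0$ it is block triangular. It has the simple eigenvalue $1$, with eigenfunction $(1,-\phi)$, and the rest of its spectrum is that of \eqref{fasteq}.

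For small $\varepsilon$ there is therefore one simple real multiplier $\mu$ near $1$, and all others lie in a fixed disc of radius less than one. The eigenfunction of $\mu$, normalized by $y(0)=1$, tends to $(1,-\phi)$. Integrating the first equation over a period, we get
\[
\mu-1=\varepsilon^2\kappa\int_0^{2\pi}\zeta=-\varepsilon^2\big(8+o(1)\big).
\]
This completes the proof.
\end{proof}

\begin{cor}\label{saddle}
Consider the Nathanson model with $0<v_0<v_0^*$, and let $x_1$ be the saddle. For every sufficiently small $\delta>0$ and every $\Omega\ge\Omega_0(\delta)$, there are gains $g_1,g_2>0$ such that \eqref{main}, with $V=v_0+\delta\cos\Omega t$ and $d=\pi/\Omega$, has an exponentially stable $2\pi/\Omega$-periodic solution with
\[
|x-x_1|+|\dot x|=O(\delta^{2/3}),\qquad|\V-v_0|=O(\delta^{1/3}).
\]
\end{cor}

\begin{proof}
Define $\alpha$ by $\delta=\sqrt2\,\alpha\rho v_0$, so that $\rho=O(\delta^{1/3})$. Since $x_1$ is a simple root, the equation $\xi^2(1-\xi)=ev_0^2(1+\rho^2/2)$ has a solution $\xi=x_1+O(\rho^2)$. Apply Theorem \ref{small} and translate time.
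\end{proof}

\begin{remark}
In \cite{ARA} the solution near $x_1$ is unstable when the AC amplitude is small, the period and the controller being fixed. Corollary \ref{saddle} shows that this smallness condition cannot be uniform with respect to the period and the controller.
\end{remark}

\subsection*{The delayed autonomous case}
We turn to the voltage limit. For a constant input $v_0>v_0^*$ there is no equilibrium, whatever the gains. A lightly damped actuator can nevertheless avoid collapse by oscillating.

\begin{theorem}[Stable operation above the pull-in voltage]\label{dc}
Consider the Nathanson model and assume $c:=h(2/3)<\sqrt3-1$. There exist $d>0$, negative gains $g_1,g_2$ and $v_1>v_0^*$ such that, for every constant input $V\equiv v_0\in[v_0^*,v_1]$, equation \eqref{main} has a nonconstant, orbitally exponentially stable periodic solution.
\end{theorem}

\begin{proof}
Let $\omega=3^{1/4}$ and $\hat K=\omega^2-ic\omega$. For small $d$, define real numbers $k_1,k_2$ by
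\[
(k_1+i\omega k_2)(1-e^{-i\omega d})=\hat K .
\]
As $d\to0$ we have $dk_1\to-c$ and $dk_2\to-1$, so both numbers are negative. Put $Ky=k_1(y-y_d)+k_2(\dot y-\dot y_d)$. For small $\varepsilon>0$ and $\mu\in[0,1]$, take
\[
g_j=\tfrac32v_0^*(1+\varepsilon)k_j,\qquad v_0=v_0^*(1+\mu\varepsilon^2),\qquad x=\tfrac23(1+y).
\]
Equation \eqref{main} becomes
\[
\ddot y+h(x)\dot y+y=\frac12-\frac12\Big(\frac{1+\mu\varepsilon^2+(1+\varepsilon)Ky}{1+y}\Big)^2 .
\]
With $c_1=\frac23h'(2/3)$, its expansion up to second order in the state and $\varepsilon$ is
\begin{equation}\label{quad}
\ddot y+c\dot y+Ky=-\mu\varepsilon^2-\varepsilon Ky-\tfrac32y^2+2yKy-\tfrac12(Ky)^2-c_1y\dot y+\cdots
\end{equation}

The characteristic function
\[
\chi(\lambda)=\lambda^2+c\lambda+(k_1+k_2\lambda)(1-e^{-\lambda d})
\]
vanishes at $0$ and $\pm i\omega$. As $d\to0$, the function $d^2\chi(z/d)$ converges locally uniformly to $z(z-1+e^{-z})$, and its zeros with $\re z\ge0$ stay bounded. In that half plane $|1-e^{-z}|<|z|$ for $z\ne0$. So the only zero of the limit there is the triple zero at the origin, near which the limit is $z^3/2+O(z^4)$. By Hurwitz's theorem, for small $d$ the zeros $0,\pm i\omega$ of $\chi$ are simple and all other zeros have negative real part. Factoring out these three zeros, we also get
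\begin{equation}\label{chi}
\chi'(0)=d\omega^2\big(\tfrac12+o(1)\big),\qquad\chi'(i\omega)=-d\omega^2\big(1+o(1)\big).
\end{equation}

On the center manifold (see the Appendix) write
\[
y=\varepsilon\big(Z+re^{i\vartheta}+re^{-i\vartheta}\big)+O(\varepsilon^2).
\]
For $(Z,r)$ in a compact subset of $\{r>0\}$ we have $\dot\vartheta=\omega+O(\varepsilon)$, so $\vartheta$ can be used as time. Recall that $K1=0$ and $Ke^{i\omega t}=\hat Ke^{i\omega t}$. Taking the mean and the first harmonic of the right side of \eqref{quad}, we obtain the averaged system
\[
\frac{dZ}{d\vartheta}=\frac\varepsilon{\omega\chi'(0)}\Big(-\mu-\frac32Z^2+\sigma r^2\Big),\qquad\frac{dr}{d\vartheta}=\frac\varepsilon\omega(\beta_1-\beta_2Z)r,
\]
where
\[
\sigma=1-|\hat K-2|^2=\sqrt3\big((\sqrt3-1)^2-c^2\big)>0,
\]
\[
\beta_1=-\re\frac{\hat K}{\chi'(i\omega)},\qquad\beta_2=-\re\frac{2\hat K-3-ic_1\omega}{\chi'(i\omega)} .
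\]
By \eqref{chi}, $d\beta_1\to1$ and $d\beta_2\to2-\sqrt3$. Fix $d$ so small that $\chi'(0)$, $\beta_1$ and $\beta_2$ are positive. The averaged system then has the equilibrium
\[
Z=\beta_1/\beta_2>0,\qquad r=\sqrt{(\mu+\tfrac32Z^2)/\sigma}>0,
\]
at which the Jacobian has negative trace and positive determinant. For small $\varepsilon$, uniformly in $\mu\in[0,1]$, the averaging theorem gives a hyperbolic attracting cycle on the center manifold. Since this manifold is exponentially attracting, the cycle is orbitally exponentially stable for \eqref{main}. Take $v_1=v_0^*(1+\varepsilon^2)$.
\end{proof}

\subsection*{A ceiling for the voltage}
Our last result holds for all gains, delays, periodic inputs and initial data.

\begin{theorem}\label{ceiling}
Consider the Nathanson model with arbitrary $g_1,g_2\in\R$ and $d>0$, and a continuous periodic input of mean $v_0$. Suppose that \eqref{main} has a solution defined on $[0,\infty[$ with $\inf x>0$. Then
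\[
|v_0|\le\frac1{\sqrt{2e}}=\sqrt{\frac{27}8}\,v_0^* .
\]
If $h\equiv c\ge3$, then $|v_0|\le v_0^*$. The second bound is attained by the equilibrium $x=2/3$.
\end{theorem}

\begin{proof}
Put $u=e\V^2/x^2$ and $p=\dot x+H(x)$, so that $\dot p=1-x-u$.

We claim that $x\le2$ for large $t$. If $x\ge3/2$ on a half line, then $p\to-\infty$ and $\dot x\le p-H(3/2)\to-\infty$, which is impossible. So, if the claim fails, there is a local maximum $t_2$ with $x(t_2)>2$ that is preceded by a zero of $\dot x$. As $\ddot x(t_2)<0$, we have $\dot x>0$ on an interval $]t_1,t_2[$ with $\dot x(t_1)=0$. Then $\ddot x(t_1)\ge0$, which forces $0<x(t_1)\le1$. But $\dot x^2+(x-1)^2$ does not increase while $\dot x\ge0$. Hence $x(t_2)<2$, a contradiction.

Thus $x$ and $H(x)$ are bounded, and so are the integrals of $p$ over intervals of length one. Since $\dot p\le1$,
\[
\int_t^{t+1}p-1\le p(t)\le\int_{t-1}^tp+1 .
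\]
Therefore $p$ and $\dot x$ are bounded.

Let $\langle\cdot\rangle$ denote the mean over $[0,t]$, and let $t\to\infty$. The difference $\V-V$ is the derivative of the bounded function $g_1\int_{t-d}^tx+g_2(x-x_d)$, so $\langle\V\rangle\to v_0$. Also $\langle u\rangle=1-\langle x\rangle+o(1)$. By the Cauchy--Schwarz inequality,
\[
e\langle\V\rangle^2\le\langle x^2\rangle\langle u\rangle\le2\langle x\rangle\big(1-\langle x\rangle\big)+o(1)\le\tfrac12+o(1).
\]
This proves the first bound.

Now let $h\equiv c\ge3$ and $H(x)=cx$. The impulse response of $\ddot x+c\dot x+x$ is nonnegative and has integral one, so $\limsup x\le1$. Moreover, $p\ge-\sqrt{2x}$ for all $t\ge0$. Indeed, while $p<0$ we have $\frac d{dt}(p^2-2x)\ge2cx>0$. If the inequality failed once, then $p$, and hence $\dot x$, would stay below a negative constant forever.

Set $X=3x/2$ and $w=\sqrt{3u}$. Then
\[
|\V|=v_0^*Xw,\qquad w^2=3-2X-2c\dot X-2\ddot X,\qquad\dot X\ge-cX-\sqrt{3X}.
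\]
Define
\[
\lambda_0=\frac{2+X}3,\qquad\beta=\frac2{5c},\qquad\lambda=\lambda_0+\beta\dot X .
\]
We have $\lambda\ge(10-X-2\sqrt{3X})/15$ and $\limsup X\le3/2$. Hence $\lambda\ge1/4$ and $X/\lambda_0\le4/3$ for large $t$. For such $t$ we use the inequality $2Xw\le\lambda w^2+X^2/\lambda$. Writing $\simeq$ for equality up to the derivative of a bounded function, we compute
\begin{align*}
\lambda w^2&\simeq\lambda_0(3-2X)+\Big(\frac23-2\beta c\Big)\dot X^2=\lambda_0(3-2X)-\frac2{15}\dot X^2,\\
\frac{X^2}\lambda&=\frac{X^2}{\lambda_0}-\frac{\beta X^2}{\lambda_0^2}\dot X+\frac{\beta^2X^2}{\lambda_0^2\lambda}\dot X^2\simeq\frac{X^2}{\lambda_0}+\frac{\beta^2X^2}{\lambda_0^2\lambda}\dot X^2 .
\end{align*}
The last coefficient of $\dot X^2$ is at most $\frac4{225}\cdot\frac{16}9\cdot4<\frac2{15}$. Finally,
\[
\lambda_0(3-2X)+\frac{X^2}{\lambda_0}=2-\frac{2X(X-1)^2}{3(2+X)}\le2 .
\]
Therefore $\limsup\langle Xw\rangle\le1$, and $|v_0|\le v_0^*$.
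\end{proof}

\section*{4. Application to a concrete device}

The device considered in \cite{ARA} has $c=5.4\times10^{-3}$ and $e=9.9\times10^{-6}$, so $v_0^*\approx122$. At $v_0=20$ its saddle is $x_1\approx0.065$, a deflection of about $93\%$ of the gap. Corollary \ref{saddle} produces a stable oscillation near this position. To leading order in the small parameter $\alpha$, the design is
\[
\delta\approx40\,\alpha^{3/2},\qquad d=\pi/\Omega,\qquad g_1\approx5.3\,\Omega^2,\qquad g_2\approx5.3\,\alpha\,\Omega .
\]
By Theorem \ref{dc}, the same device can oscillate stably under a constant input slightly above $v_0^*$. By Theorem \ref{ceiling}, no controller \eqref{control} can keep it away from contact at a mean input of $225$ or more. These figures come from the formulas above and not from simulation. We have not estimated $\alpha_0$, $\Omega_0$, $d_0$ or $v_1$.

Two questions remain open. The first is whether a constant input alone can sustain small stable oscillations near any position in $]0,2/3[$; Proposition \ref{odd} excludes only equilibria. The second is the exact voltage ceiling for linear damping $c<3$. It is at most $\sqrt{27/8}\,v_0^*$, and it is greater than $v_0^*$ when $c<\sqrt3-1$.

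\section*{Appendix}

We state the standard results used above.

\textbf{Floquet theory} \cite{HVL,DGVW}. For a linear $T$-periodic retarded equation, the nonzero spectrum of the monodromy operator consists of isolated eigenvalues of finite multiplicity, the Floquet multipliers. A number $\mu\ne0$ is a multiplier if and only if there is a nontrivial solution on $\R$ with $Y(t+T)=\mu Y(t)$. If $1$ is not a multiplier, each continuous $T$-periodic forcing has a unique $T$-periodic response. A $T$-periodic solution of a smooth $T$-periodic equation is locally exponentially asymptotically stable if all multipliers of its variational equation lie in the open unit disc. It is unstable if one lies outside the closed disc.

\textbf{Center manifold reduction} \cite{DGVW,FM}. Consider a scalar retarded equation $\ddot y+\mathcal L(y_t,\dot y_t)=N(y_t,\dot y_t,\varepsilon)$, where $y_t(\tau)=y(t+\tau)$ for $\tau\in[-d,0]$. Here $\mathcal L$ is bounded and linear, and $N$ is smooth and vanishes at the origin together with its first derivatives. Suppose that the zeros $\lambda_j$ of the characteristic function $\chi$ on the imaginary axis are simple, and that all other zeros have negative real part. Then, for small $\varepsilon$, there is an exponentially attracting local invariant manifold, of any prescribed finite smoothness in the state and the parameters, on which
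\[
(y_t,\dot y_t)(\tau)=\sum_j\zeta_je^{\lambda_j\tau}(1,\lambda_j)+O(|\zeta|^2+\varepsilon^2),\qquad\dot\zeta_j=\lambda_j\zeta_j+\frac N{\chi'(\lambda_j)} .
\]

\textbf{Averaging} \cite[Theorem 4.1.1]{GH}. Let $f(X,\vartheta,\varepsilon)$ be of class $C^2$ and $2\pi$-periodic in $\vartheta$. Suppose that the mean of $f(X,\cdot,0)$ vanishes at $X_0$, and that the eigenvalues of its Jacobian there have negative real part. Then, for small $\varepsilon>0$, the system $dX/d\vartheta=\varepsilon f(X,\vartheta,\varepsilon)$ has an exponentially stable $2\pi$-periodic solution $X_0+O(\varepsilon)$. The range of $\varepsilon$ is uniform over compact smooth families that satisfy these hypotheses.

\end{document}
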